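# Uniform Stabilization over Cascaded Two-Port Networks by Arbitrary Causal Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a strictly proper linear plant controlled through a cascade of two-port channels whose perturbations have norms at most $r_1,\dots,r_l<1$. For linear time-invariant (LTI) controllers, the limit on the total angle $\theta=\sum_k\arcsin r_k$ is known to be the arcsine of the optimal stability margin of the plant. We ask what becomes of this limit when every causal controller is allowed and one $\mathcal L_2$ gain bound must hold for all perturbations. If the channels are LTI, of arbitrary order, then every plant can be stabilized in this sense whenever $\theta<\pi/2$. If $\theta>\pi/2$, this is impossible for every square plant with sufficiently many inputs, although each channel could be compensated with a uniform gain if it were known. Next let the channels be nonlinear, and let the plant range over a left coprime factor ball around a nonzero plant with no more outputs than inputs. A controller then exists if and only if $\theta$ is smaller than the arcsine of the infimum of the optimal margins in the ball. The controllers combine model falsification with an adaptive filter of unbounded memory. The impossibility above $\pi/2$ is derived from analytic discs in the set of channel perturbations.

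## 1 Introduction

A feedback loop closed over a communication network must tolerate distortion and interference in both directions of transmission. The two-port model of Gu and Qiu (2011) describes each link by a transmission operator $I+\Delta_k$ with $\|\Delta_k\|\le r_k<1$. Building on Qiu and Davison (1992), Zhao, Qiu and Gu (2020) found the exact robust stability condition for a cascade of LTI links. Zhao, Khong and Qiu (2020) proved that the same condition governs nonlinear links. By their results, a finite-dimensional LTI (FDLTI) controller can tolerate the channel perturbations, together with a gap perturbation of radius $r_p$ in the plant $P$, if and only if

$$\arcsin r_p+\theta<\arcsin b(P),\qquad \theta:=\sum_{k=1}^l\arcsin r_k. \tag{1}$$

Here $b(P)$ is the optimal stability margin of $P$.

Every link in this model is stably invertible. A controller that knew the links could undo them, however long the cascade. It is therefore natural to ask whether (1) is a limit of feedback or only a limit of LTI feedback. We address this question for arbitrary causal controllers, requiring a single finite gain for the whole uncertainty set.

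There are two main results, both for strictly proper nominal plants.

- **LTI channels (Theorem 1).** The plant-dependent limit $\arcsin b(P)$ is replaced by $\pi/2$. Every plant can be stabilized below this angle. Above it, no square plant with sufficiently many inputs can be stabilized.
- **Nonlinear channels and an uncertain plant (Theorem 2).** For a left coprime factor ball around a nonzero plant with no more outputs than inputs, the exact condition is $\theta<\arcsin\inf_{\tilde P}b(\tilde P)$. Ignorance of the plant costs no margin.

Nonlinear and linear robust control have long been compared. For several norm-bounded or integral-quadratic uncertainty classes, nonlinear controllers give no advantage (Khargonekar, Georgiou & Pascoal, 1987; Poolla & Ting, 1987; Petersen, Ugrinovskii & Savkin, 2000). The case $r_p=0$ of Theorem 2 is a result of that kind. Finite-gain adaptive controllers go back to Cusumano and Poolla (1988a, 1988b). Gain bounds are available for compact model sets (Buchstaller & French, 2016) and finite ones (Rantzer, 2021; Kjellqvist & Rantzer, 2024). Chen, Ghai, Hazan and Megretski (2021) study the nonlinear uncertainty that can be tolerated while learning a fully actuated plant of fixed order. Chen and Hazan (2021) give lower bounds that are exponential in the dimension.

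The uncertainty sets below are noncompact and contain systems of every order. Our lower bound says that the best gain is infinite at a fixed input-output dimension, and it locates the angle at which this begins. To our knowledge, neither this threshold nor the exact margin for an uncertain plant was known.

Section 2 fixes notation, Section 3 states the results, and Section 4 applies them to the double integrator. Section 5 derives them, with three proofs deferred to the appendices. Section 6 concludes.

## 2 Preliminaries

### 2.1 Signals and Systems

Signals are real and vanish for $t<0$ unless stated otherwise. We write $\|x\|$ for the $\mathcal L_2$ norm, $\|x\|_{[s,t]}$ for the norm on $[s,t]$, and $\|x\|_T$, $\langle x,y\rangle_T$ for the norm and inner product on $[0,T]$. The space of locally square integrable signals is $\mathcal L_{2e}$. A system is a causal map on $\mathcal L_{2e}$. The bound $\|\Delta\|\le r$ means that $\|\Delta x\|_T\le r\|x\|_T$ for all $x$ and $T$.

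The real rational members of $\mathcal H_\infty$ form $\mathcal{RH}_\infty$. A *unit* is an element of $\mathcal{RH}_\infty$ whose inverse is also in $\mathcal{RH}_\infty$. Adjoints of transfer matrices, and inequalities between them, are taken pointwise on the imaginary axis.

A plant has $m$ inputs and $p$ outputs, and its graph is $\mathcal G_P=\{(u,Pu)\}$. The inverse graph of a controller is $\mathcal G'_C=\{(Cy,y)\}$.

### 2.2 Graph Symbols and the Optimal Margin

A proper FDLTI plant $P$ has normalized coprime graph symbols $G,K_0\in\mathcal{RH}_\infty$. They satisfy $\mathcal G_P=G\mathcal L_{2e}=\ker K_0$, and $[G\ \ K_0^*]$ is unitary on the imaginary axis. The symbol $G$ has a left inverse in $\mathcal{RH}_\infty$, and $K_0$ has a right inverse there.

The optimal margin is $b(P)=\sup_C\|P\,\#\,C\|_\infty^{-1}$, where $P\,\#\,C$ is the Gang of Four matrix and $C$ runs over the stabilizing FDLTI controllers.

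**Lemma 1** (Glover & McFarlane, 1989; Georgiou & Smith, 1990). *We have*

$$b(P)^{-1}=\min\{\|Z\|_\infty: Z\in\mathcal H_\infty,\ K_0Z=I\},$$

$$b(P)=\inf\{\|Gv\|_\tau:\ \tau>0,\ \operatorname{supp}v\subset[0,\tau],\ \|v\|=1\}.$$

The second formula restates that the Hankel norm of $G$ is $\sqrt{1-b(P)^2}$.

The nominal plant $P$ is always FDLTI and strictly proper. We may then take $K_0(\infty)=B^T$ with $B=[0\ \ I_p]^T$. For $r_p\in[0,1)$, define

$$\mathcal B(P,r_p)=\{M^{-1}N:\ M,N\in\mathcal{RH}_\infty\text{ left coprime},\ \|[-N\ \ M]-K_0\|_\infty\le r_p\}.$$

For scalar plants, the open version of this set is the open gap ball (Sefton & Ober, 1993). In general it is the ball for the gap between the transposed plants.

## 3 Main Results: Limits of Networked Stabilization

### 3.1 Two-Port Cascades and Uniform Stabilization

Let $x_k$ be the input-output pair after the $k$-th link, counted from the plant. With disturbances $d_k$ at all stages, the networked control system (NCS) is

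$$x_0-d_0\in\mathcal G_{\tilde P},\qquad x_k=(I+\Delta_k)x_{k-1}+d_k\ \ (1\le k\le l),\qquad x_l\in\mathcal G'_C. \tag{2}$$

Throughout, $r_k\in[0,1)$, $\alpha_k=\arcsin r_k$ and $\theta=\sum_k\alpha_k$.

**Definition 1.** A causal controller $C$ *uniformly stabilizes* a family of plants and channels if the following hold.

1. For each plant and ideal channels ($\Delta_k=0$), (2) has a unique solution in $\mathcal L_{2e}$ for all $d_k\in\mathcal L_{2e}$, and the solution depends causally on the $d_k$.
2. There is $\gamma<\infty$ such that every solution of (2), for every member of the family, satisfies $\max_k\|x_k\|_T\le\gamma\sum_k\|d_k\|_T$ for all $T$.

The controller may be nonlinear, discontinuous, time-varying and infinite-dimensional. The controllers we construct also give well-posed loops with all the LTI channels considered. For nonlinear channels we bound every solution and, like Zhao, Khong and Qiu (2020), do not address existence.

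### 3.2 Time-Invariant Channels: The Right-Angle Threshold

**Theorem 1.** *Consider a strictly proper FDLTI plant $P$ and all channels $\Delta_k\in\mathcal{RH}_\infty$ with $\|\Delta_k\|_\infty\le r_k$.*

*(a) If $\theta<\pi/2$, a uniformly stabilizing controller exists.*

*(b) If $\theta>\pi/2$, there is $m_0=m_0(r_1,\dots,r_l)$ such that no uniformly stabilizing controller exists for any $P$ with $p=m\ge m_0$. This remains true if the $\Delta_k$ are required to be strictly proper.*

Part (a) holds however small $b(P)$ is, and part (b) holds even for $P=0$.

The failure in (b) is not a loss of stabilizability. Put $U=(I+\Delta_l)\cdots(I+\Delta_1)$. The plant seen by the controller has kernel symbol $K_0U^{-1}$. By Lemma 1 its optimal margin is at least $b(P)\prod_k(1-r_k)/(1+r_k)$, for every $\theta$. The obstruction is solely that the channel is unknown.

Part (b) concerns a common gain bound. It does not exclude a controller with a finite gain that depends on the channel.

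### 3.3 Nonlinear Channels and an Uncertain Plant

Define

$$\beta(P,r_p)=\inf\{b(\tilde P):\tilde P\in\mathcal B(P,r_p)\}.$$

**Theorem 2.** *Let $P\ne0$ be a strictly proper FDLTI plant with $p\le m$. Consider all $\tilde P\in\mathcal B(P,r_p)$ and all causal $\Delta_k$ with $\|\Delta_k\|\le r_k$. A uniformly stabilizing controller exists if and only if*

$$\sum_{k=1}^l\arcsin r_k<\arcsin\beta(P,r_p). \tag{3}$$

*The condition remains necessary if the $\Delta_k$ are restricted to be linear, time-varying and strongly causal.*

Strong causality is meant in the sense of Zhao, Khong and Qiu (2020). Bounded linear operators are incrementally stable, so the theorem also holds for their class of channels.

The right side of (3) is the worst-case limit for a designer who is told the plant. One controller attains it without being told. The two theorems also show that LTI and nonlinear channels, which impose the same limit on LTI controllers, impose different limits on general controllers.

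## 4 Example: The Double Integrator

Let $P=1/s^2$, the example of Zhao, Khong and Qiu (2020). Its optimal margin is $b(P)=\sin(\pi/8)\approx0.3827$.

| Uncertainty | FDLTI controllers | Causal controllers |
|---|---|---|
| Nonlinear channels, $r_p=0$ | iff $\theta<\pi/8$ | iff $\theta<\pi/8$ |
| LTI channels, $r_p=0$ | iff $\theta<\pi/8$ | whenever $\theta<\pi/2$ |
| Plant ball, ideal channels | iff $r_p<\sin(\pi/8)$ | iff $r_p<\sqrt2-1\approx0.4142$ |

To check the last entry, take $K_0=[-1\ \ s^2]/(s^2+\sqrt2s+1)$. With $t=|s|$,

$$|K_0(s)|^2\ge\frac{t^2-\sqrt2t+1}{t^2+\sqrt2t+1}\ge(\sqrt2-1)^2,$$

and equality holds at $s=1$. If $r_p<\sqrt2-1$, the corona theorem (Carleson, 1962) gives uniformly bounded right inverses for all symbols in the ball, so $\beta>0$. Otherwise the ball of symbols contains $K_0-K_0(1)$, which has no right inverse. Then $\beta=0$ by Lemma 6 below.

## 5 Derivation of the Main Results

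The letter $c$ denotes a positive constant whose value may change from line to line. Auxiliary notation is local to each proof.

### 5.1 Composition of Channels

**Lemma 2.** *Let $\theta<\pi/2$, and let vectors in a Hilbert space satisfy $\|x_k-x_{k-1}\|\le r_k\|x_{k-1}\|$ for $1\le k\le l$. Then*

$$\|x_l-c_\theta x_0\|\le\sin\theta\,\|x_l\|,\qquad c_\theta=\cos\theta\prod_k\cos\alpha_k.$$

**Proof.** Discard the stages with $r_k=0$. Put $z_k=x_k/\prod_{i\le k}\cos\alpha_i$ and

$$q_\alpha(a,b)=\frac{\cos\alpha\,(\|a\|^2+\|b\|^2)-2\operatorname{Re}\langle a,b\rangle}{\sin\alpha}.$$

The hypothesis says that $q_{\alpha_k}(z_{k-1},z_k)\le0$. Expanding both sides verifies the identity

$$q_\alpha(a,b)+q_{\alpha'}(b,e)-q_{\alpha+\alpha'}(a,e)=\frac{\|b\sin(\alpha+\alpha')-a\sin\alpha'-e\sin\alpha\|^2}{\sin\alpha\,\sin\alpha'\,\sin(\alpha+\alpha')}.$$

Hence $q_\theta(z_0,z_l)\le0$, which is $\|z_l-\cos\theta\,z_0\|\le\sin\theta\,\|z_l\|$. ∎

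### 5.2 Analytic Discs and the Impossibility Result

In this subsection $p=m$ and $\theta>\pi/2$. By dropping stages and decreasing radii, we may assume that all $r_k>0$ and $\theta<\pi$.

Adding terms with a long delay $N$ moves the frequency response of the channel along an analytic disc with parameter $z=e^{-jN\omega}$. The controller cannot retract what it sent before time $N$. If the graph it sees does not change along the disc, it cannot react at all. We encode these two facts as rules for propagating lower bounds on energy. The method draws on disc envelopes (Poletsky, 1991), analytic martingales (Edgar, 1986), and the use of widely separated frequencies as independent variables (Bourgain, 1983).

A *state* is a tuple $\Delta=(\Delta_1,\dots,\Delta_l)$ of complex $2m\times2m$ matrices with $\|\Delta_k\|<r_k$. The states form a convex open set $X$. We also use the coordinates

$$U_k=(I+\Delta_k)\cdots(I+\Delta_1),\qquad U_0=I.$$

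A *disc* is a map $z\mapsto\Delta(z)\in X$ that is analytic near $\{|z|\le1\}$. Given a $2m\times m$ isometry $G$, a disc is *hidden* if the range of $U_l(z)G$ is constant. In that case $U_l(z)GR(z)=U_l(0)G$ defines $R(z)$. Both $R$ and $R^{-1}$ are bounded in terms of the $r_k$ alone. We write $\oint$ for the mean over $|z|=1$.

Define sets $\mathcal Q_n$ of triples $(G,\Delta,Q)$, where $Q\ge0$ is $m\times m$. The set $\mathcal Q_0$ is given by $Q<I$. A triple belongs to $\mathcal Q_{n+1}$ if it satisfies rule (V) when $n$ is even, and rule (H) when $n$ is odd.

- **(V)** There are a disc with $\Delta(0)=\Delta$ and a matrix polynomial $L$ such that $(G,\Delta(z),L(z)^*L(z))\in\mathcal Q_n$ for $|z|=1$, and $Q\le L(0)^*L(0)$.
- **(H)** There are a hidden disc with $\Delta(0)=\Delta$ and a continuous $Q(z)$ such that $(G,\Delta(z),Q(z))\in\mathcal Q_n$ for $|z|=1$, and $Q\le\oint R(z)^*Q(z)R(z)$.

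Each $\mathcal Q_n$ is bounded, and constant discs show that these sets increase.

By induction they are also relatively open. Compactness of the circle lets us add a small multiple of $I$ to the forms in either rule. A disc in (V) can be translated to any nearby centre. A hidden disc is moved to a nearby pair $(G',\Delta')$ by $U_k(z)\mapsto T_kU_k(z)T_0^{-1}$, where $T_0$ is a unitary close to $I$ with $T_0G=G'$, and $T_k=U'_kT_0U_k(0)^{-1}$. This operation preserves $R$.

By compactness, $\mathcal Q=\bigcup_n\mathcal Q_n$ is therefore closed under both rules.

**Lemma 3.** *Suppose that $(G,0,wI)\in\mathcal Q$ for every isometry $G$ and every $w>0$. Then no $m\times m$ plant can be uniformly stabilized over the strictly proper channels of Theorem 1.*

**Proof.** Suppose that $C$ achieves gain $\gamma$ for a plant with graph symbol $G(s)$. Let $\mathcal A$ consist of the tuples $\Delta(s)$ with $\|\Delta_k\|_\infty<r_k$ whose impulse responses are real, integrable and zero near $t=0$. We use only the disturbance $d=d_l\in\mathcal L_2$.

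For $\Delta\in\mathcal A$, system (2) is the ideal loop driven by $d+(U_l-I)x_0$. Because of the dead time, it has a unique solution, obtained on successive intervals. Write $x_0=Gv$. Each $\Delta\in\mathcal A$ is a uniform limit of strictly proper rational channels. Absorbing the approximation errors into the $d_k$ and passing to the limit gives $\|v\|\le\gamma\|d\|$.

We prove by induction on $n$ that

$$\frac1{2\pi}\int_E\hat v^*Q\hat v\,d\omega\le\gamma^2\|d\|^2 \tag{4}$$

for all such $(\Delta,d)$, whenever $E\subset(0,\infty)$ is a finite union of disjoint compact intervals, $Q$ is continuous on $E$, and $(G(j\omega),\Delta(j\omega),Q(\omega))\in\mathcal Q_n$ on $E$. The case $n=0$ is Parseval's identity.

Take data at level $n+1$ and $\epsilon>0$. At each $\omega_0\in E$, choose a disc and forms certifying a matrix slightly larger than $Q(\omega_0)$. Approximate the disc by a polynomial $\Delta(j\omega_0)+D(z)$ with $D(0)=0$. For $\omega$ near $\omega_0$, openness gives the following.

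- The certified matrix dominates $Q(\omega)$.
- The map $\Delta(j\omega)+D(z)$ is a disc. On the circle, together with $G(j\omega)$ and the chosen forms, it lies in $\mathcal Q_n$.
- In case (H), the identity defining $R(z)$ holds for this disc and $G(j\omega)$ up to an error $\epsilon$.

Discard a subset of $E$ of arbitrarily small measure, so that the rest is a finite union of disjoint compact intervals $E_i$, each inside one such neighbourhood. Choose smooth cutoffs $0\le\chi_i\le1$ with disjoint supports in these neighbourhoods and $\chi_i=1$ on $E_i$. We can require $\hat v$ to have norm at most $\epsilon$ on $\bigcup_i(\operatorname{supp}\chi_i\setminus E_i)$.

Extend $\sum_i\chi_i(\omega)D_i(e^{-jN\omega})$ to $\omega<0$ by conjugate symmetry. The part of its impulse response before time $N/2$ tends to zero in $\mathcal L_1$. Delete that part and add the remainder to $\Delta$. For large $N$ this gives $\Delta^N\in\mathcal A$.

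*Case (V).* Keep $d$, and let $v^N$ be the new solution. It is bounded in $\mathcal L_2$ and equals $v$ on $[0,N/2]$. Hence $v^N\to v$ weakly, and its delays by $N,2N,\dots$ tend weakly to zero. Therefore $L_i(e^{-jN\omega})\hat v^N\to L_i(0)\hat v$ weakly on $E_i$. Apply (4) at level $n$ and use weak lower semicontinuity of the norm.

*Case (H).* With a stable left inverse $G^L$ of $G$, put

$$v^N=G^L(U_l^N)^{-1}U_lGv,\qquad d^N=d+U_lGv-U_l^NGv^N.$$

This leaves $x_l$ unchanged, so $v^N$ is the solution for $(\Delta^N,d^N)$. For large $N$ we have $\|d^N-d\|=O(\epsilon)$, and $\hat v^N=R_i(e^{-jN\omega})\hat v+O(\epsilon)|\hat v|$ on $E_i$. Apply (4) at level $n$ to the forms $Q_i(e^{-jN\omega})$. As $N\to\infty$, the Riemann–Lebesgue lemma replaces $R_i^*Q_iR_i$ by its mean.

Letting $\epsilon$ and the discarded measure tend to zero completes the induction.

Finally, Definition 1 with $d=0$ gives $C0=0$. So any $v\in\mathcal L_2$ occurs for $\Delta=0$ and $d=-Gv$. By compactness, for each $w$ one set $\mathcal Q_n$ contains $(G,0,wI)$ for all isometries $G$. This contradicts (4) for large $w$. ∎

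**Lemma 4.** *If $m$ is large enough in terms of $r_1,\dots,r_l$, then $(G,0,wI)\in\mathcal Q$ for all $G$ and $w>0$.*

**Proof.** All constants in this proof are independent of $m$. Choose orthonormal coordinates with $G=[I\ \ 0]^T$. Write $\mathcal Q(\Delta)$ for the set of $Q$ with $(G,\Delta,Q)\in\mathcal Q$, and put

$$f(\Delta)=\log\sup\{w:wI\in\mathcal Q(\Delta)\}\in[0,\infty].$$

This function is lower semicontinuous, and

$$f(\Delta(0))\ge\oint f(\Delta(z))\quad\text{for every disc}, \tag{5}$$

$$e^{f(\Delta(0))}\ge c^{-1}\oint e^{f(\Delta(z))}\quad\text{for every hidden disc}. \tag{6}$$

To see this, approximate $e^{f(\Delta(z))}$ from below by positive trigonometric polynomials $w(z)$. For (6), apply (H) to $w(z)I$. For (5), apply (V) to the outer Fejér–Riesz factor of $w$.

Let $X_t$ be the set of states with $\|\Delta_k\|\le\sin(t\alpha_k)$ for all $k$. Fix

$$t_0=\frac{\pi}{2\theta}<t_1<t_2<t_3<1.$$

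For a tuple of matrices $T=(T_1,\dots,T_l)$, put $|T|=\max_k\|T_k-I\|$. Let $T\Delta$ be the state with coordinates $T_kU_k$; thus $T0$ has coordinates $T_k$. This operation preserves hidden discs.

Fix $\epsilon\in(0,1/10)$ so small that $3\epsilon\le\sin(t_1\alpha_l)$ and $TX_{t_3}\subset X$ whenever $|T|\le10\epsilon$. Define

$$\mu(e)=\inf\{f(T0):|T|\le e\}.$$

Call a state *split* if, in suitable orthonormal bases of the two copies of $\mathbb C^m$, it is a direct sum of $m$ states with $2\times2$ matrices.

*Step 1. For $m=1$, there is an arc of the circle around $1$ with the following property. Every state in $X_{t_2}$ is the centre of a hidden disc in $X_{t_3}$ that maps this arc into $X_{t_1}$.*

The unit vectors $\xi_k=U_kG/|U_kG|$ lie on the sphere $S^3\subset\mathbb C^2$, at successive distances $\psi_k\le t_2\alpha_k$. Deform $\Delta_k$ linearly to

$$(\cos\psi_k\,\xi_k-\xi_{k-1})\xi_{k-1}^*, \tag{7}$$

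which has norm $\sin\psi_k$. The $\xi_k$ stay fixed during this deformation. From now on we move the $\xi_k$ and define the state by (7).

Join the $\xi_k$ by a curve on $[0,\theta]$ with speed at most $t_2$, which passes $\xi_k$ at time $\alpha_1+\dots+\alpha_k$. As $s$ runs from $0$ to $\theta$, replace the part on $[0,s]$ by the minimal geodesic at constant speed. This deformation is continuous because $\theta<\pi$.

Next rotate the phase of the endpoint, keeping the curve geodesic, until its first coordinate is nonnegative. This can be done without increasing its distance from $\xi_0$. The final distance is at most $\pi/2$. We have obtained a path in $X_{t_2}$ that ends in $X_{t_0}$ and keeps the line spanned by $U_lG$ fixed.

The last condition is linear in the coordinates $U_k$. It is therefore preserved when we approximate the path, parametrized by $[0,1]$, by a Bernstein polynomial. Compose this polynomial with

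$$\varphi(z)=\bigl(\operatorname{artanh}(\varrho z)/\operatorname{artanh}\varrho\bigr)^2.$$

Here $\varphi(0)=0$ and $\varphi(1)=1$, and the image of the unit disc approaches $[0,1]$ as $\varrho\uparrow1$. We get a hidden disc in the interior of $X_{t_3}$ whose value at $1$ is in the interior of $X_{t_1}$. Applying tuples $T$ close to the identity gives such discs for all nearby centres. Compactness of $X_{t_2}$ gives a common arc.

*Step 2. For $|T|\le\epsilon$, $0<\epsilon'\le\epsilon$ and every split $\Delta\in X_{t_1}$,*

$$f(T\Delta)\ge\mu(|T|+\epsilon')-c(\epsilon'). \tag{8}$$

Let $f_i$ be the infimum of $f(T\Delta)$ over split $\Delta\in X_{t_i}$. We may assume that $f_1<\infty$. Direct sums of the discs of Step 1, together with (6), give $f_2\ge f_1-c$.

For split $\Delta\in X_{t_1}$, consider the disc $\frac{1-z}{1-\varrho z}\Delta$. For a fixed $\varrho<1$ close to $1$, it consists of split states in $X_{t_2}$, and it vanishes at $z=1$. Hence (5) gives

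$$f_1\ge\pi_0\,\mu(|T|+\epsilon')+(1-\pi_0)(f_1-c),$$

where $\pi_0=\pi_0(\epsilon')>0$ is the measure of a short arc around $1$. This proves (8).

*Step 3. We have $\mu(2\epsilon)\ge\mu(\epsilon)-c$.*

Take a state whose coordinates satisfy $\|U_k-I\|\le2\epsilon$. The range of $U_lG$ is the graph of a matrix $P'$ with $\|P'\|\le3\epsilon$. Let $\Delta'$ have coordinates

$$U'_k=I\ \ (k<l),\qquad U'_l=\begin{bmatrix}I&0\\P'&I\end{bmatrix}.$$

Then $\Delta'\in X_{t_1}$, and $\Delta'$ is split by the singular value decomposition. The disc with coordinates $U_k+z(U'_k-U_k)$ is hidden. On a fixed arc around $1$ it has the form $T\Delta'$ with $|T|\le\epsilon/2$. Now use (6) and (8).

*Step 4. There is $\lambda>1$ such that $\mu(\epsilon)\ge\mu(2\epsilon)+2(m-1)\log\lambda-\log m-c$.*

We pass energy through fresh coordinates, an idea also used by Chen and Hazan (2021). Put $\phi_k=t_0(\alpha_1+\dots+\alpha_k)$, so that $\phi_l=\pi/2$. Define vectors in $\mathbb R^2$, with components labelled $u$ and $y$, by

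$$\zeta_k=\Bigl(\prod_{i\le k}\cos t_0\alpha_i\Bigr)\begin{bmatrix}\cos\phi_k\\ \sin\phi_k\end{bmatrix},\qquad a_k=\lambda(\zeta_k-\zeta_{k-1}),\qquad b_k=\frac{\zeta_{k-1}}{|\zeta_{k-1}|^2}.$$

We have $\zeta_k-\zeta_{k-1}=|\zeta_{k-1}|\sin(t_0\alpha_k)\,[-\sin\phi_k\ \ \cos\phi_k]^T$. So we can choose $\lambda>1$ such that $A_k=a_kb_k^T$ has norm at most $\sin(t_1\alpha_k)$ for every $k$.

Define an $l\times l$ matrix by

$$M_{kh}=-b_k^ua_h^u\ \ (h\ge k),\qquad M_{kh}=b_k^ya_h^y\ \ (h<k).$$

Its entries are nonnegative. Since $\zeta_l^u=\zeta_0^y=0$, each row sum equals $\lambda b_k^T\zeta_{k-1}=\lambda$.

Given orthonormal bases $(u_i)$ and $(y_i)$, let $H_i=\operatorname{span}(u_i,y_i)\cong\mathbb C^2$. Let $\Delta^{(i)}$ be the state whose $k$-th matrix maps $H_h$ to $H_{h+1}$ by $A_k$ for $h<i$, and vanishes on the other $H_h$. For this state and $v\in\mathbb C^m$, define $S_iv\in\mathbb C^l$ by

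$$(S_iv)_k=b_k^T(U_{k-1}Gv)_{H_i}.$$

Fix $|T|\le\epsilon$ and $0<w<\exp(\mu(2\epsilon)-c(\epsilon))$. Let $c_1$ bound $\|S_i\|^2$. We show by downward induction that, for all choices of bases,

$$Q_i:=\frac{w}{c_1}(M^{m-i}S_i)^*(M^{m-i}S_i)\in\mathcal Q(T\Delta^{(i)}). \tag{9}$$

For $i=m$, add the blocks $zA_k$ from $H_m$ to $H_1$. When $|z|=1$, the $k$-th matrix becomes the tensor product of $A_k$ with a unitary matrix independent of $k$. Diagonalizing that matrix shows that the state is split. By (8) and (V), $wI\in\mathcal Q(T\Delta^{(m)})$, which gives (9).

For $i<m$, add to $\Delta^{(i)}$ the blocks $\operatorname{diag}(z',z)A_k$ from $H_i$ to $H_{i+1}$. When $|z|=|z'|=1$, this is the state $\Delta^{(i+1)}$ for the bases in which $u_{i+1},y_{i+1}$ are replaced by $z'u_{i+1},zy_{i+1}$.

For fixed $z$, the disc in $z'$ is hidden. Indeed, with $s=S_iv$,

$$R(z')v=v-z'\Bigl(\sum_ha_h^us_h\Bigr)u_{i+1}.$$

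In the new bases, the $H_{i+1}$ component of $U_{k-1}GR(z')v$ is

$$\Bigl(\bar z'v_{i+1}-\sum_{h\ge k}a_h^us_h,\ \ \sum_{h<k}a_h^ys_h\Bigr).$$

Consequently $S_{i+1}R(z')v=MS_iv+\bar z'v_{i+1}(b_k^u)_k$. Averaging over $z'$ removes the cross terms. Rule (H) thus certifies $Q_i$ at $z'=0$ for every $|z|=1$. Rule (V), with constant $L$, then certifies it at $z=0$. This proves (9).

Now $\Delta^{(1)}=0$ and $S_1v=v_1(b_k^u)_k$, where every $b_k^u>0$. Since $M$ is nonnegative with row sums $\lambda$,

$$c^{-1}w\lambda^{2(m-1)}u_1u_1^*\in\mathcal Q(T0)$$

for every unit vector $u_1$. Apply (H) to the constant disc with $u_1(z)=m^{-1/2}(1,z,\dots,z^{m-1})$. This replaces $u_1u_1^*$ by $I/m$ and proves Step 4.

For large $m$, Steps 3 and 4 are compatible only if $\mu(\epsilon)=\infty$. In particular $f(0)=\infty$. ∎

### 5.3 An Adaptive Controller

Fix $r\in[0,1)$. For $K=K_0+D\in\mathcal{RH}_\infty$ with $\|D\|_\infty\le r$, define

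$$W_K=KK_0^*+K_0K^*-(1-r^2)I=KK^*+r^2I-DD^*.$$

Then $(1-r)^2I\le W_K\le(1+r)^2I$. Choose a unit $L_K$ with $L_KL_K^*=W_K$, and put $\bar K=L_K^{-1}K$. This is a causal contraction with the same kernel as $K$.

Since $L_K^*$ maps $\mathcal L_2(-\infty,T]$ onto itself,

$$\|\bar Kx\|_T^2=\sup_{\eta\in\mathcal L_2(-\infty,T]}\bigl\{2\langle\eta,Kx\rangle-\langle\eta,W_K\eta\rangle\bigr\}. \tag{10}$$

The weight $W_K$ is affine in $K$, so this residual is convex in $K$. We measure distances between symbols in the Hilbert norm

$$\|D\|_w^2=\int\frac{\|D(j\omega)\|_F^2}{1+\omega^2}\,d\omega.$$

**Proposition 1.** *Let $\mathcal K\subset\mathcal{RH}_\infty$ be a nonempty convex set with $\|K-K_0\|_\infty\le r$ on $\mathcal K$. Let $0\le\rho_0<\rho_1\le\sqrt{1-r^2}$. Assume that every $\bar K$, $K\in\mathcal K$, has a right inverse in $\mathcal{RH}_\infty$ of norm at most $1/\rho_1$.*

*Then there are a causal controller $C$ and $\gamma_0<\infty$ such that, for all $x\in\mathcal G'_C$, $K\in\mathcal K$ and $T,\bar d\ge0$,*

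$$\|\bar Kx\|_t\le\rho_0\|x\|_t+\bar d\ \text{ for all }t\le T\quad\Longrightarrow\quad\|x\|_T\le\gamma_0\bar d. \tag{11}$$

*The loop of $C$ with any proper FDLTI plant is well-posed.*

Fix $\rho\in(\rho_0,\rho_1)$ and put $J_T(K,x)=\|\bar Kx\|_T^2-\rho^2\|x\|_T^2$. The key step is the following lemma, proved in Appendix A.

**Lemma 5.** *Under these hypotheses there are $\delta,\kappa,N>0$ with the following property. For each $\hat K\in\mathcal K$ and each level $a>0$, there is a causal control law with a causal stopping time $T\in(0,\infty]$ such that, for every $y$, the signal $x=(u,y)$ satisfies $\|x\|_T\le a$. If $T<\infty$, then*

$$J_T(K,x)\ge\kappa a^2\quad\text{for all }K\in\mathcal K\text{ with }\|K-\hat K\|_w\le\delta.$$

*The law has the form $u=\hat C(y-y')+u'$. Here $\hat C$ is strictly proper and FDLTI, and $u'(t),y'(t)$ depend only on $y$ up to time $t-N$.*

We call a run of this law a *trial*. A trial that stops rules out a whole $\|\cdot\|_w$ ball of models. Such a ball can contain models far from $\hat K$ in $\mathcal H_\infty$.

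**Proof of Proposition 1.** The supervisor follows the principle of chasing consistent models; compare Ho, Le, Doyle and Yue (2021). Start with any $\hat K\in\mathcal K$, and alternate between two phases.

- *Pause.* Set $u=0$ for a fixed time $h$.
- *Trial.* Run the trial for $\hat K$ from rest, at level $a=c_1A$, where $A$ is the norm of $x$ up to the start of the trial. Skip the trial if $A=0$.

In either phase, let $x^+$ be the part of $x$ produced so far in that phase, and let $A$ be the norm of the earlier part.

When a trial stops, form the convex set

$$\mathcal S=\{K\in\mathcal K:J(K,x^+)\le\kappa a^2/2\},$$

with $J$ evaluated at the stopping time. If $\mathcal S$ is empty, keep $\hat K$. Otherwise its distance from $\hat K$ is at least $\delta$, by Lemma 5. Replace $\hat K$ by an element of $\mathcal S$ so close to the projection of $\hat K$ onto the closure of $\mathcal S$ that

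$$\|\hat K_{\rm new}-K\|_w^2\le\|\hat K-K\|_w^2-\delta^2/2\qquad(K\in\mathcal S). \tag{12}$$

The pauses prevent switching times from accumulating. The form of the trial law then gives well-posedness on successive intervals.

Now assume the left side of (11). In each phase, up to time $T$,

$$\|\bar Kx^+\|_t\le\rho_0\|x^+\|_t+2A+\bar d. \tag{13}$$

During a pause, $x^+=By^+$. The function $B-K_0^*$ is square integrable, so $\|(B-K_0^*)y^+\|\le c\sqrt h\,\|y^+\|$. Taking $\eta=y^+$ in (10) gives

$$\|\bar Kx^+\|_t^2\ge(1-r^2-c\sqrt h)\|x^+\|_t^2\ge\rho^2\|x^+\|_t^2$$

once $h$ is small. With (13), this yields $\|x^+\|\le c(A+\bar d)$. During a trial, $\|x^+\|\le c_1A$. So each phase multiplies $\|x\|_t+\bar d$ by at most a constant. This settles the case $\bar d=0$.

Let $\bar d>0$. The first trial with $A\ge\bar d$ has $A\le c\bar d$. In that trial and all later ones, (13) gives $J(K,x^+)\le c_2A^2$, where $c_2$ depends only on $\rho$ and $\rho_0$. Choose $c_1^2=2c_2/\kappa$. Then $K\in\mathcal S$ whenever one of these trials stops before $T$.

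By (12), at most $2\operatorname{diam}_w(\mathcal K)^2/\delta^2$ of them can stop before $T$. This proves (11). ∎

### 5.4 Proofs of the Main Theorems

Two further results are needed for Theorem 2. They are proved in Appendices B and C.

**Lemma 6.** *Let $p\le m$, $r=r_p$ and $\beta=\beta(P,r_p)>0$. Then $\beta\le\sqrt{1-r^2}$. For every $0<\rho_1<\beta$ and every $K\in\mathcal{RH}_\infty$ with $\|K-K_0\|_\infty\le r$, the symbol $\bar K$ has a right inverse in $\mathcal{RH}_\infty$ of norm at most $1/\rho_1$.*

**Proposition 2.** *Let $\tilde P$ be a proper FDLTI plant with $b(\tilde P)<1$ and $\theta>\arcsin b(\tilde P)$. Let $C$ satisfy condition 1 of Definition 1 for $\tilde P$. Then there are linear, strongly causal $\Delta_k$ with $\|\Delta_k\|\le r_k$, disturbances $d_k\in\mathcal L_2$, and a solution of (2) with $x_l\notin\mathcal L_2$.*

Since $(1-r_k)\|x_{k-1}\|_T\le\|x_k\|_T+\|d_k\|_T$, it is enough to bound $x_l$ in the sufficiency arguments.

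**Proof of Theorem 1.** Part (b) follows from Lemmas 3 and 4.

For (a), put $r=\sin\theta$ and

$$\mathcal K=\{K_0(I+\Delta):\Delta\in\mathcal{RH}_\infty,\ \|\Delta\|_\infty\le r\}.$$

Choose $Z_P\in\mathcal{RH}_\infty$ with $K_0Z_P=I$. Then $(I+\Delta)^{-1}Z_PL_K$ is a right inverse of $\bar K$, bounded uniformly on $\mathcal K$. Proposition 1 applies with $\rho_0=0$ and a small $\rho_1$.

For a given cascade with product $U$, Lemma 2 at each frequency gives $\|c_\theta U^{-1}-I\|_\infty\le r$. Thus $K=c_\theta K_0U^{-1}\in\mathcal K$. This symbol annihilates $U\mathcal G_P$, so $\|\bar Kx_l\|_t\le c\sum_k\|d_k\|_t$. Now apply (11). ∎

**Proof of Theorem 2.** Assume (3). By Lemma 6, Proposition 1 applies to the full ball of symbols with $\rho_0=\sin\theta<\rho_1<\beta$.

Take a solution of (2) and work in $\mathcal L_2[0,t]$. Put $x'_0=x_0-d_0$. Obtain $x'_k$ by adding to $x'_{k-1}$ the vector $\Delta_kx_{k-1}$, scaled down if necessary to norm $r_k\|x'_{k-1}\|_t$. Then

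$$\|x_k-x'_k\|_t\le2\|x_{k-1}-x'_{k-1}\|_t+\|d_k\|_t.$$

Apply Lemma 2 to the $x'_k$. If $K$ is the symbol of $\tilde P$, then $\bar K$ is a contraction that annihilates $x'_0$. Hence

$$\|\bar Kx_l\|_t\le\sin\theta\,\|x_l\|_t+c\sum_k\|d_k\|_t,$$

and (11) proves sufficiency.

Conversely, suppose that $C$ is uniformly stabilizing and $\theta\ge\arcsin\beta$. Append a link with a small radius $r_{l+1}>0$. Its perturbation can be absorbed into $d_l$, so the longer NCS still has a uniform gain. Since $P$ is nonzero and strictly proper, $\beta\le b(P)<1$. Some plant in the ball therefore satisfies the hypotheses of Proposition 2 for the longer cascade. This is a contradiction. ∎

## 6 Conclusions and Future Work

For a known plant and nonlinear channels, the arcsine condition (1) limits all causal feedback. For LTI channels it can be exceeded, and $\pi/2$ is the supremum of the angles at which uniform stabilization is possible in every dimension. For nonlinear channels and a left coprime factor ball with $p\le m$, the exact limit is the worst of the limits for the individual plants.

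The results do not decide the boundary case $\theta=\pi/2$, the threshold for LTI channels in a fixed small dimension, or the exact margin in Theorem 2 when $p>m$. The controllers are infinite-dimensional, and we have not tried to make their gains or their computation practical.

## Appendix A. Proof of Lemma 5

By scaling, we may take $a=1$. Constants are independent of $K$ and $\hat K$ unless stated otherwise. Write

$$\hat D=\hat K-K_0,\qquad\hat L=L_{\hat K},\qquad\Pi_K=K^*W_K^{-1}K-\rho^2I,\qquad\kappa_1=\rho_1^2-\rho^2.$$

At each frequency, $\|\Pi_K-\Pi_{\hat K}\|\le c\|K-\hat K\|$.

*Step 1: a causal direction and a direction with preview.* For every $K\in\mathcal K$ and every vector $\eta$,

$$|\bar KK_0^*\eta|^2\ge2\operatorname{Re}\eta^*KK_0^*\eta-\eta^*W_K\eta=(1-r^2)|\eta|^2.$$

Put $Z_\infty=K_0^*(I+\hat DK_0^*)^{-1}\hat L$. This is a possibly noncausal right inverse of $\hat L^{-1}\hat K$. The last inequality gives

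$$\|Z_\infty\|\le1/\rho_1,\qquad Z_\infty^*\Pi_KZ_\infty\ge\kappa_1I\quad(K\in\mathcal K). \tag{14}$$

Let $Z\in\mathcal{RH}_\infty$ be a right inverse of $\hat L^{-1}\hat K$ with norm at most $1/\rho_1$. Put $Z_0=B(I+\hat DB)^{-1}\hat L\in\mathcal{RH}_\infty$, so that $\|Z_0-Z_\infty\|\le c/(1+|\omega|)$. For an integer $n$, define

$$g(s)=\frac1n\sum_{i=1}^n\frac1{1+s/(2^in)},\qquad F=gZ+(1-g)Z_0.$$

On the axis, put $\lambda=\operatorname{Re}g$ and $Z_\lambda=\lambda Z+(1-\lambda)Z_\infty$. We have $0\le\lambda\le1$, $|\operatorname{Im}g|\le c/n$ and $1-\lambda\le\omega^2/n^2$. Given $\epsilon>0$, we can therefore choose $n$ with $\|F-Z_\lambda\|\le\epsilon$.

Next choose $\Omega\ge1$ so large that $\chi=\Omega^2/(\Omega^2+\omega^2)$ satisfies $(1-\chi)\lambda\le\epsilon$.

Finally, truncate the Neumann series in $Z_\infty$ and the impulse response of $K_0$. This gives $Y$ and $N>0$ with $\|Y-Z_\infty\|\le\epsilon$ and $e^{-Ns}Y\in\mathcal H_\infty$.

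For $x=Z_\lambda e+Z_\infty q$, comparison with $\Pi_{\hat K}$ and (14) give

$$x^*\Pi_Kx\ge\kappa_1(|e|^2+|q|^2)+2\operatorname{Re}q^*(I-\rho^2Z_\infty^*Z_\lambda)e-c\|K-\hat K\|\,|e|(|e|+|q|).$$

Writing instead $x=Z_\infty(e+q)+\lambda(Z-Z_\infty)e$ gives

$$x^*\Pi_Kx\ge\kappa_1|e+q|^2-c\lambda|e|(|e|+|q|).$$

Combine these with weights $\chi$ and $1-\chi$, and fix $\epsilon$ small. For $x=Fe+Yq$ we obtain

$$x^*\Pi_Kx\ge\tfrac12\kappa_1(|e|^2+|q|^2)+2\operatorname{Re}q^*Me-c_1\chi\|K-\hat K\|_F^2|e|^2, \tag{15}$$

where $M=\chi(I-\rho^2Z_\infty^*Z_\lambda)+(1-\chi)\kappa_1I$.

*Step 2: factorization.* The rational matrix $M$ satisfies

$$M+M^*\ge2\kappa_1I,\qquad\|M\|\le2,\qquad\|M-\kappa_1I\|\le3\chi.$$

Its Toeplitz operator is therefore invertible. Hence it has a canonical factorization $M=M_1^*M_2$, with units $M_1,M_2$ and $M_2(\infty)=I$ (Clancey & Gohberg, 1981). The factors need not be bounded uniformly in $\hat K$, so we use integral estimates.

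Let $P_+$ be the Riesz projection and $\tau=\kappa_1/4$. Then $\|I-\tau M\|^2\le1-\kappa_1^2/4$. The function $X=M_2^{-1}-I$ satisfies

$$X=P_+\bigl((I-\tau M)X\bigr)-\tau P_+(M-\kappa_1I).$$

The norm of $P_+$ on $\mathcal L_\nu$ tends to $1$ as $\nu\downarrow2$. So $\|M_2^{-1}-I\|_{\mathcal L_\nu}\le c$ for a fixed $\nu>2$. The same argument for $M^*$ bounds $\kappa_1M_1^{-1}-I$. Since $M_2=M_1^{-*}M$, we also get $\|M_2-I\|_{\mathcal L_\nu}\le c$.

For $a_1,a_2\ge2$, choose a smooth, even, compactly supported function $w_0$ with

$$w_0\ge\mathbf 1_{\{\|M_2\|\ge a_1\}}+c_1\|M_2^{-1}\|^2\,\mathbf 1_{\{\|M_2^{-1}\|\ge a_2\}},\qquad\int w_0\le c(a_1^{-\nu}+a_2^{2-\nu}).$$

Put

$$w_K=c_1a_2^2\chi\|K-\hat K\|_F^2,\qquad\kappa_2=\frac{\kappa_1}{16a_1^2},\qquad\sigma=M_2e,\qquad v=M_1q.$$

Then (15) implies, for a constant $\kappa_3>0$,

$$x^*\Pi_Kx\ge\kappa_3|x|^2+(4\kappa_2-w_0-w_K)|\sigma|^2+2\operatorname{Re}v^*\sigma. \tag{16}$$

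Because $\nu>2$, we can choose $a_1$ and then $a_2$ so that $(2N/\pi)\int w_0\le\kappa_2$. If $\|K-\hat K\|_w\le\delta$, then $\int w_K+\int w_K^2\le c\delta^2$. We take $\delta$ small enough that also $(2N/\pi)\int w_K\le\kappa_2$.

Let $h^0$ and $h^K$ be the inverse Fourier transforms of $w_0$ and $w_K$, restricted to $[2N,\infty)$. Both lie in $\mathcal L_1\cap\mathcal L_2$, and $\|h^K\|\le c\delta$. Let $\Lambda$ be the transfer function of $h^0+h^K$. Removing the lags in $(-2N,2N)$ changes $w_0+w_K$ by at most $2\kappa_2$, so

$$2\operatorname{Re}\Lambda\ge w_0+w_K-2\kappa_2.$$

For $v=\Lambda\sigma+\xi$, inequality (16) becomes

$$x^*\Pi_Kx\ge\kappa_3|x|^2+2\kappa_2|\sigma|^2+2\operatorname{Re}\xi^*\sigma. \tag{17}$$

*Step 3: the trial.* Put $\mu=\kappa_2/(4N)$. The trial is defined by

$$x=FM_2^{-1}\sigma+YM_1^{-1}v,\qquad v(t)=\int_{2N}^\infty h_{t-2N}(\tau)\,\sigma(t-\tau)\,d\tau,$$

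$$h_t(\tau)=h^0(\tau)+\mu\int_0^t\sigma(s)^T\sigma(s-\tau)\,ds\qquad(\tau\ge2N).$$

These equations involve $\hat K$ but not $K$. The term $(u',y')=YM_1^{-1}v$ at time $t$ depends only on $\sigma$ up to time $t-N$. Also, $F(\infty)$ is $B$ times an invertible matrix. Thus the $y$-row of the first equation determines $\sigma$ causally from $y$, and the $u$-row has the required form with $\hat C=F_uF_y^{-1}$.

Stop at the first $T$ with $\|x\|_T^2+\|\sigma\|_T^2=1$. Suppose that $T<\infty$.

The signal $v-\Lambda\sigma$ on $[0,T+2N]$ depends only on $\sigma$ up to time $T$. Let $\xi$ be this signal, extended by zero. For any $\mathcal L_2$ extension $\tilde\sigma$ of $\sigma|_{[0,T]}$, we claim that

$$2\langle\xi,\tilde\sigma\rangle\ge-\|h^K\|^2/\mu-\kappa_2\|\tilde\sigma\|^2. \tag{18}$$

This is a delayed version of the passivity of gradient adaptation (Landau, 1979; Hassibi, Sayed & Kailath, 1996). Run the filter on $\tilde\sigma$ and put $H_t=h_t-h^0-h^K$. Then

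$$\frac d{dt}\|H_t\|^2=2\mu\,\tilde\sigma(t)^T\!\int H_t(\tau)\tilde\sigma(t-\tau)\,d\tau.$$

For $t\le T+2N$, the last integral differs from $\xi(t)$ by at most $\mu\|\sigma\|_T^2\int_{t-2N}^t|\tilde\sigma|$. Integrating over $[0,T+2N]$ and using $\|\sigma\|_T\le1$ proves (18).

*Step 4: continuation after the stopping time.* Put

$$F_\Lambda=FM_2^{-1}+YM_1^{-1}\Lambda.$$

It belongs to $\mathcal H_\infty$, because $\Lambda$ contains the delay $2N$. We show that $KF_\Lambda$ is invertible on $\mathcal L_2[0,\infty)$, by a homotopy as in Megretski and Rantzer (1997).

The operator $\hat KFM_2^{-1}$ is invertible, since $\|\hat L^{-1}\hat KF-I\|\le\epsilon<1$. First pass through $\hat KF_{t\Lambda}$ for $0\le t\le1$. Along this path, (15) gives

$$x^*\Pi_{\hat K}x\ge\tfrac12\kappa_1|e|^2+2t\operatorname{Re}\Lambda\,|\sigma|^2.$$

The right side is affine in $t$. At both endpoints it is at least a positive multiple of $|\sigma|^2$, with a constant that may depend on $\hat K$. Then move linearly from $\hat K$ to $K$. The weight $w_K$ dominates the weights of the intermediate symbols, so (17) with $\xi=0$ applies.

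The operators on this norm-continuous path are uniformly bounded below. Hence they are all invertible.

By invertibility and time invariance, we can choose the extension $\tilde\sigma$ so that

$$\tilde x=F_\Lambda\tilde\sigma+YM_1^{-1}\xi$$

satisfies $\bar K\tilde x=0$ after time $T$. The signal $\tilde x$ lies in $\mathcal L_2$ and agrees with $x$ up to $T$. Integrating (17) and using (18) gives

$$J_T(K,x)\ge\|\bar K\tilde x\|^2-\rho^2\|\tilde x\|^2\ge\min(\kappa_2,\kappa_3)-c\delta^2/\mu.$$

Take $\kappa=\tfrac12\min(\kappa_2,\kappa_3)$ and decrease $\delta$ if necessary. ∎

## Appendix B. Proof of Lemma 6

A right invertible $K$ in the ball defines a plant in $\mathcal B(P,r)$. By Lemma 1 and $KK^*\ge(1-r)^2I$, it has a right inverse of norm at most $1/(\beta(1-r))$. Right invertibility therefore persists under steps of a fixed length within the ball. Starting from $K_0$, we conclude that every $K$ in the ball is right invertible.

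We next find $Z\in\mathcal H_\infty$ with $KZ=L_K$ and $\|Z\|_\infty\le1/\beta$. For $r=0$ this is Lemma 1. Let $r>0$, and assume first that $D=K-K_0$ has norm less than $r$.

Choose a unit $S$ with $SS^*=r^2I-DK_0^*K_0D^*$. Then $V=S^{-1}DG$ is a $p\times m$ strict contraction in $\mathcal{RH}_\infty$. Let $\vartheta$ be a scalar real rational inner function with $\vartheta G^*\in\mathcal{RH}_\infty$, and put $z=(1-s)/(1+s)$.

We use the all-pass form of Nehari's theorem (Glover, 1984; Zhou, Doyle & Glover, 1996, Chapter 8). It states that a square real rational $\mathcal L_\infty$ function with Hankel norm less than $1$ can be made unitary on the axis by adding an element of $\mathcal{RH}_\infty$.

Apply it to $V/(\vartheta z^n)$, padded with $m-p$ zero rows. This gives $X_n\in\mathcal{RH}_\infty$ with $\|X_n\|_\infty\le2$ such that $V_n=V+\vartheta z^nX_n$ satisfies $V_nV_n^*=I$. Put

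$$D_n=D+z^nSX_n\vartheta G^*,\qquad K_n=K_0+D_n.$$

Then $D_nK_0^*=DK_0^*$ and $D_nG=SV_n$. It follows that $D_nD_n^*=r^2I$ and $K_nK_n^*=W_K$.

So $K_n$ lies in the ball and $L_K^{-1}K_n$ is normalized. Lemma 1 gives $Z_n$ with $K_nZ_n=L_K$ and $\|Z_n\|_\infty\le1/\beta$. Since $K_n\to K$ pointwise in the open right half-plane, a normal-family limit of the $Z_n$ is the required $Z$.

If $\|D\|_\infty=r$, apply this result to $K_t=K_0+tD$ for $t<1$, obtaining $Z_t$. Take a normal-family limit of $Z_tL_{K_t}^{-1}L_K$ as $t\uparrow1$, noting that $\|L_{K_t}^{-1}L_K\|_\infty\to1$.

To make the inverse rational, let $Z^{(n)}$ be the Fejér means of $Z$ in the variable $z$. Their norms are at most $1/\beta$. Since $\bar K$ is continuous on the circle, $\bar KZ^{(n)}\to I$ uniformly. For large $n$, the function $Z^{(n)}(\bar KZ^{(n)})^{-1}$ is the desired inverse.

Finally, $K=(1-r^2)K_0$ lies in the ball and has $\|\bar K\|_\infty=\sqrt{1-r^2}$. Hence $\beta\le\sqrt{1-r^2}$. ∎

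## Appendix C. Proof of Proposition 2

*Step 1: a trajectory of infinite energy.* Let $G$ be the normalized graph symbol of $\tilde P$. By Lemma 1, choose $v_0$ of norm $1$, supported on some $[0,\tau]$, with

$$\|Gv_0\|_\tau=\sin\phi,\qquad0<\phi<\min(\theta,\pi/2).$$

Let $v_n$ be $v_0$ delayed by $n\tau$. Let $h_n$ be $Gv_n$ truncated at time $(n+1)\tau$. For signs $\varepsilon_n=\pm1$, put $h=\sum_n\varepsilon_nh_n$. The ideal loop provides $x\in\mathcal G'_C$ with $x+h=Gw$. Put $w^\circ=w-\sum_n\varepsilon_nv_n$.

Up to time $(n+1)\tau$, the signal $h_n$ coincides with an element of the plant graph. By uniqueness and causality, $x$ and $w^\circ$ up to that time depend only on $\varepsilon_0,\dots,\varepsilon_{n-1}$.

We can therefore choose the signs successively so that the vectors $a_n=(\langle x,h_n\rangle,\langle w^\circ,v_n\rangle)$ satisfy

$$\Bigl|\sum_{i\le n}\varepsilon_ia_i\Bigr|^2\le\sum_{i\le n}|a_i|^2\qquad\text{for all }n.$$

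Let $A(t)=1+\|x\|_t+\|h\|_t$. Since $G$ has a stable left inverse, $\|w\|_t$ and $\|w^\circ\|_t$ are $O(A(t))$. The choice of signs then gives

$$\langle x,h\rangle_t=O(A(t)),\qquad\langle w^\circ,w-w^\circ\rangle_t=O(A(t)). \tag{19}$$

Because $G$ is inner, $\|Gw\|_t^2=\|w\|_t^2-V(t)$, where $V(t)$ is the energy of the free response after time $t$. For each $N$,

$$0\le V(t)\le(\|w\|_{[t-N,t]}+\epsilon_N\|w\|_t)^2,$$

where $\epsilon_N\to0$ is the $\mathcal L_1$ norm of the impulse response beyond $N$. Thus, for large $N$ and $s\le t-N$,

$$\|x+h\|_{[s,t]}^2\ge\|w\|_{[s,t-N]}^2-3\epsilon_N\|w\|_t^2.$$

Also $\|h\|_{[s,t]}^2=(t-s)\sin^2\phi/\tau+O(1)$. Using (19), and letting first $t$ and then $N$ tend to infinity, we obtain uniformly in $s\le t$

$$\|x\|_{[s,t]}^2\ge(t-s)\cos^2\phi/\tau-o(A(t)^2). \tag{20}$$

In particular, $\|x\|_t\to\infty$ and $A(t)=O(\|x\|_t)$.

*Step 2: fixing the angle.* Put $E(t)=\tan^2\phi\,\|x\|_t^2-\|h\|_t^2$ and $\bar E(t)=\max_{s\le t}E(s)$. The function $\bar E$ is nondecreasing and locally absolutely continuous. By (20), $\bar E(t)-E(t)=o(\|x\|_t^2)$.

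With a fixed unit vector $e_1$, define

$$w'(t)=\sqrt{2\bar E'(t)}\,\cos(\omega_nt)\,e_1\qquad(n\le t<n+1).$$

By the Riemann–Lebesgue lemma, we can choose the $\omega_n$ so large that $(G-G(\infty))w'\in\mathcal L_2$ and the three functions

$$\|w'\|_t^2-\bar E(t),\qquad\langle G(\infty)w',x\rangle_t,\qquad\langle G(\infty)w',h\rangle_t$$

are bounded. Indeed, the contribution of the $n$-th interval to each error can be made smaller than $2^{-n}$.

Put $z=(h+Gw')\cot\phi$. Then $x+z\tan\phi\in\mathcal G_{\tilde P}$, and

$$\|z\|_t^2=(1+o(1))\|x\|_t^2,\qquad\langle x,z\rangle_t=o(\|x\|_t^2).$$

Let $\alpha'_k=\alpha_k\phi/\theta$ and $\phi_k=\sum_{i>k}\alpha'_i$. Define

$$x_k=\frac{x\cos\phi_k+z\sin\phi_k}{\prod_{i>k}\cos\alpha'_i}.$$

Then $x_0\in\mathcal G_{\tilde P}$, $x_l=x$, and $\|x_k-x_{k-1}\|_t/\|x_{k-1}\|_t\to\sin\alpha'_k$.

*Step 3: realization of the channels.* We use a rank-one construction in the manner of Shamma (1994). Take $d_0=0$. If $r_k=0$, take $\Delta_k=0$ and $d_k=0$.

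Otherwise choose $r'\in(\sin\alpha'_k,r_k)$ and a time $t_0$ from which the last ratio is defined and at most $r'$. Write $a=x_{k-1}$ and $x_k-a=d_k+f$, where $d_k$ is supported before $t_0$ and $f$ after it.

Choose $t_i\to\infty$ with $\|a\|_{t_i}=(r_k/r')^i\|a\|_{t_0}$. Then $\|f\|_{t_{i+1}}\le r_k\|a\|_{t_i}$. So there are times $0=s_0\le s_1\le\cdots$ with

$$s_{i+1}\le t_i,\qquad r_k\|a\|_{s_{i+1}}=\|f\|_{t_{i+1}}.$$

Let $a^i$ be the part of $a$ on $(s_i,s_{i+1}]$, and let $f^i$ be the part of $f$ on $(t_i,t_{i+1}]$. Omitting zero terms, set

$$\Delta_k=\sum_if^i\,\frac{\langle a^i,\cdot\rangle}{\|a^i\|^2}.$$

Both families are orthogonal and $\|f^i\|=r_k\|a^i\|$. Hence $\|\Delta_k\|\le r_k$ and $\Delta_ka=f$. The output up to $t_{i+1}$ depends only on the input up to $t_i$, so $\Delta_k$ is strongly causal. The signals $x_k$ solve (2) with $d_k\in\mathcal L_2$ and $x_l\notin\mathcal L_2$. ∎
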